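# Particle Rank in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many features a distributional reinforcement learning (RL) agent needs when its outputs are linear in features shared by $S$ states. Nguyen, Gupta and Venkatesh (2021) proposed replacing predefined statistics of the return, such as quantiles, by unrestricted particles, arguing that particles are the more flexible representation. We quantify this advantage. Predefined statistics generically need $S$ features to be exact. Particles, when their number is not limited, need polynomially fewer in *every* Markov decision process with smooth reward densities. Up to logarithmic factors, the worst-case number is $S^{1/(r+1)}$ for densities with $r$ bounded derivatives, $S^{1/(2r+1)}$ if the return densities are also bounded below, and $1+S\eta^2$ for arbitrary densities within $\eta$ of uniform. For the second class we also locate the onset of the advantage with $N$ particles. Sorted particles are as good as unrestricted ones, up to logarithms, if $N\le S$ or the width is below $S^{1/(2r+1)}$. They are polynomially worse just beyond both thresholds.

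## Introduction

A distributional RL agent predicts the law of the return at each state through a finite list of outputs. In categorical and quantile methods (Bellemare, Dabney and Munos 2017; Dabney et al. 2018), the meaning of each output is fixed in advance. Nguyen, Gupta and Venkatesh (2021) call such outputs *predefined statistics*. Their algorithm MMDRL instead trains $N$ interchangeable particles under the maximum mean discrepancy (MMD), and they call these *unrestricted statistics*.

In a table, this freedom adds no expressive power over a quantile model, since sorting the particles of a state does not change their distribution. It matters once states share parameters. The deep agent MMDQN computes its particles by a linear layer, and sorting separately at each state destroys linearity. This suggests the question of this paper: *how many features does a linear layer need to represent $S$ return distributions, if its outputs may appear in a different order at every state?*

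We answer this question with matching upper and lower bounds. The upper bounds hold for all distributions in a class, and assume no structure in the dynamics. Our contributions are:

1. We introduce the *particle rank* of a family of distributions and show that its worst-case value within distance $\eta$ of the uniform density is $1+S\eta^2$, up to logarithms.
2. We determine its growth exponent for smooth densities. It is $1/(r+1)$ in general and $1/(2r+1)$ for densities bounded below. Predefined statistics have exponent $1$ in both cases.
3. We identify the width and the number of particles at which unrestricted statistics begin to beat sorted ones in supremum MMD.

**Outline.** We first review the background. We then define the particle rank, explain the construction and state the results. A discussion follows, and all proofs are in Appendix A.

## Background and Related Works

### Distributional RL

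Fix a policy in a finite Markov decision process (MDP) with discount $\gamma<1$. Let $s=1,\dots,S$, with $S\ge2$, index the non-terminal states or state–action pairs. Let $\mu_s$ be the law of the discounted return from $s$. We measure errors by the supremum MMD of the unrectified kernel $-|x-y|$:
$$\mathrm{MMD}_\infty(\hat\mu,\mu)=\max_s\Big(2\int(\hat F_s-F_s)^2\,dx\Big)^{1/2},$$
where $\hat F_s$ and $F_s$ are the distribution functions. Our statements about exact representation do not depend on the kernel.

### Additional Notations

We identify a nonnegative function with the measure it defines. We write $Q$ for a quantile function, $U$ for a uniform variable on $[0,1]$, and $n=\lceil\log_2S\rceil$.

For $r>0$, the norm $\|p\|_{C^r}$ is the sum of the sup norms of $p,\dots,p^{(\lceil r\rceil-1)}$ and the Hölder constant of order $r-\lceil r\rceil+1$ of the last derivative. Define
$$\mathcal D_r=\{\text{probability densities on }[0,1]:\ \|p\|_{C^r[0,1]}\le L\},\qquad \mathcal D_r^+=\{p\in\mathcal D_r:\ p\ge1/L\}.$$
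In lower bounds, $L$ is assumed larger than a constant depending on $r$. Positive constants $c,C$ depend only on $r$ and $L$ unless stated otherwise.

### Predefined and unrestricted statistics

Rowland et al. (2019) described distributional algorithms through the statistics they learn. Lhéritier and Bondoux (2022) proved that the best $N$ particles for the distance above are the midpoint quantiles. They also proved that its square and the quantile loss have collinear gradients on sorted outputs, and they pointed out the permutation symmetry of the former. Wiltzer et al. (2024) bound the error of particle representations of multivariate returns. These results do not bound the number of shared features.

### Low-rank couplings

The closest formulation we know is unlabeled principal component analysis (Yao, Peng and Tsakiris 2021), which minimizes the rank of a matrix over separate permutations of its columns. They show that a generic low-rank matrix is identifiable after such shuffling. We ask instead how small the rank can be made for arbitrary prescribed distributions.

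Joint mixability (Wang and Wang 2016; Zimin 2020) asks whether given marginals have a coupling supported on a hyperplane. Here the subspace must have dimension far below $S$. We know of no earlier bound on this dimension for the classes above.

Our proofs use four classical ideas: switching components from tomography (Lorentz 1949), superimposed codes (Kautz and Singleton 1964), rank bounds by counting sign patterns (Warren 1968; Alon 1995), and rounding by repeated halving (Matoušek 1999).

## Particle Rank of Return Distributions

### Problem setting

A *head* of width $d$ with $N$ particles consists of features $\phi_s\in\mathbb R^d$ and weights $w_1,\dots,w_N\in\mathbb R^d$. It represents
$$\hat\mu_s=\frac1N\sum_{i=1}^N\delta_{\langle w_i,\phi_s\rangle}.$$
Both features and weights may depend on the targets. The head is *ordered* if $\langle w_1,\phi_s\rangle\le\dots\le\langle w_N,\phi_s\rangle$ for every $s$, so that each output is a predefined quantile of $\hat\mu_s$. We also allow $N=\infty$, which means $\hat\mu_s=\mathrm{law}\langle W,\phi_s\rangle$ for one random vector $W$.

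**Definition 1.** Let $\mu=(\mu_1,\dots,\mu_S)$ be finite measures on $\mathbb R$ of equal mass. The *particle rank* $\operatorname{prk}\mu$ is the least dimension of a linear subspace of $\mathbb R^S$ that carries a nonnegative measure with marginals $\mu_1,\dots,\mu_S$.

For probability measures, this is the least width of an exact head with $N=\infty$. It is always at most $S$.

### Constructive approach

**Intuition.** Label the states by strings $t\in\{0,1\}^n$ and consider the outputs $X_t=u+\sum_iv_{i,t_i}$. They use $2n+1$ features.

Differentiating a function of $(u,v)$ in the variable $v_{i,s_i}$ gives a signed measure whose $X_t$-marginal vanishes whenever $t_i\ne s_i$. After differentiating in all $n$ such variables, only state $s$ sees the result. In this way we can change one marginal by any function with $n$ vanishing moments, without affecting the others. The first $n$ moments are matched separately, by a polynomial quantile function.

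The remaining obstacle is that the joint density must stay nonnegative. We arrange for the $S$ corrections to cancel like random signs. Corrections of size $\eta$ then sum to about $\eta\sqrt S$.

### Theoretical Analysis

We address three questions.

1. **Local property:** What is the particle rank of distributions that are close to uniform?
2. **Global property:** What is it for all smooth distributions?
3. **Approximation property:** For which $d$ and $N$ are unrestricted heads more accurate than ordered ones?

We begin with the elementary baseline for predefined statistics.

**Proposition 1.** *Let $\mathcal C$ be an infinite-dimensional convex set of bounded densities, with the sup norm. Let $\zeta=(\zeta_i)_{i\in I}$ be continuous real statistics that together determine each $p\in\mathcal C$. Then $\zeta(p_1),\dots,\zeta(p_S)$ are linearly independent on a dense open subset of $\mathcal C^S$. On this subset, $\zeta_i(p_s)=\langle w_i,\phi_s\rangle$ for all $i,s$ requires width $S$.*

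*Proof.* See Appendix A.1. ∎

On $\mathcal D_r^+$ this covers quantiles, expectiles, moments, interval probabilities and their logits. On $\mathcal D_r$ it covers quantiles through the continuous statistics $\int_0^uQ$.

#### Local property

**Theorem 1.** *Let $p_1,\dots,p_S$ be densities on $[0,1]$ with $\|p_s-1\|_\infty\le\eta$. With absolute constants:*

1. *$\operatorname{prk}p\le C(1+S\eta^2)\log^{62}S$. For every $\eta\le1$, some such family has $\operatorname{prk}p\ge cS\eta^2/\log S$.*
2. *If $\eta\le(4n)^{-8n}$, then $\operatorname{prk}p\le2n+1$. On a dense open set of families of continuous positive densities, $\operatorname{prk}p>\frac12\log_2S$.*

*Proof.* See Appendix A.2. ∎

No smoothness is assumed here. Any $S$ densities within $S^{-1/2}$ of uniform are therefore exactly the one-dimensional projections of a single random vector of polylogarithmic dimension.

#### Global property

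**Theorem 2.** *For every $r>0$:*

1. $\displaystyle c\,\frac{S^{1/(2r+1)}}{\log S}\le\max_{p\in(\mathcal D_r^+)^S}\operatorname{prk}p\le C\,S^{1/(2r+1)}\log^{62}S.$
2. $\displaystyle c\,\frac{S^{1/(r+1)}}{\log S}\le\max_{p\in\mathcal D_r^S}\operatorname{prk}p\le C\,S^{1/(r+1)}\log^{2}S.$

*Proof.* See Appendix A.3. ∎

**Corollary 1.** *Suppose that, given each transition, the reward has a density supported in $[0,1]$ with $C^r(\mathbb R)$ norm at most $L$. Then the return distributions of every policy have particle rank at most $C\,S^{1/(r+1)}\log^2S$, where $C$ depends only on $r$, $L$ and $\gamma$. For large $L$, the exponent is attained by MDPs whose episodes last one step.*

*Proof.* Given the first transition, the reward is independent of the later return. Hence each return density is a mixture of translates of reward densities. It has $C^r$ norm at most $L$ and support in $[0,1/(1-\gamma)]$, so Theorem 2.2 applies after rescaling. The densities in the lower bound of Theorem 2.2 vanish near $0$ and $1$, so they are admissible reward densities. ∎

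**Remark.** Finitely many particles suffice to approach these representations. By Lemma 8, a head of the same width with $N$ particles has error $O(\sqrt S\log^2(SN)/N)$.

#### Approximation property

Let $E_{\rm unr}(d,N)$ be the supremum, over targets in $(\mathcal D_r^+)^S$, of the best $\mathrm{MMD}_\infty$ error of a head of width $d$ with $N<\infty$ particles. Define $E_{\rm ord}(d,N)$ in the same way for ordered heads. Put $d_*=S^{1/(2r+1)}$.

**Theorem 3.** *We have:*

1. *If $d\le S/8$, then $c\,(d^{-r-1}+N^{-1})\le E_{\rm ord}(d,N)\le C\,(d^{-r-1}+N^{-1})$.*
2. *If $N\le S$ or $d\log(2d)\le c\,d_*$, then $E_{\rm unr}(d,N)\ge c\,\big((d\log 2d)^{-r-1}+N^{-1}\big)$.*
3. *If $d\ge C\,d_*\log^{62}S$, then $E_{\rm unr}(d,N)\le C\,\dfrac SN\,d_*^{-r-1}\log^2(SN)$.*

*Proof.* See Appendix A.4. ∎

**Practical consideration.** With fewer particles than states, or with width below $d_*$, removing the order constraint gains at most logarithmic factors in the worst case. Both thresholds are sharp. At width $d_*\,\mathrm{polylog}\,S$ and with $N=S^{1+\delta}$ particles, it gains a factor $S^\delta$, up to logarithms. As $N\to\infty$ at this width, the unrestricted error tends to zero and the ordered error does not.

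## Conclusion and Discussion

We have determined, up to logarithmic factors, how many linear features unrestricted statistics need for smooth return distributions. The advantage over predefined statistics is polynomial in $S$, and it holds for every MDP with smooth reward densities.

**Distributions as an auxiliary task.** An exact quantile head generically forces the features of the $S$ states to be linearly independent. Every function of the state is then linear in those features. By Corollary 1, an exact particle head need not force this. The two kinds of statistics can thus place very different demands on a representation while predicting the same distributions.

**Representation and learning.** Our results concern what a head can represent. They do not show that temporal-difference learning finds these heads. They also save features by using many particles, so they are not bounds on the total number of parameters.

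**Open questions.** We have not optimized the logarithmic factors, and the exponent $62$ makes the corresponding bounds purely asymptotic. Theorem 3 locates the onset of the advantage, but leaves open the exact order of $E_{\rm unr}(d,N)$ beyond it.

## References

- Alon, N. 1995. Tools from higher algebra. In *Handbook of Combinatorics*.
- Banaszczyk, W. 1998. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms* 12.
- Bellemare, M. G.; Dabney, W.; and Munos, R. 2017. A distributional perspective on reinforcement learning. *ICML*.
- Dabney, W.; Rowland, M.; Bellemare, M. G.; and Munos, R. 2018. Distributional reinforcement learning with quantile regression. *AAAI*.
- Kautz, W. H.; and Singleton, R. C. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10.
- Lhéritier, A.; and Bondoux, N. 2022. A Cramér distance perspective on quantile regression based distributional reinforcement learning. *AISTATS*.
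- Lorentz, G. G. 1949. A problem of plane measure. *Amer. J. Math.* 71.
- Matoušek, J. 1999. *Geometric Discrepancy*. Springer.
- Nguyen, T. T.; Gupta, S.; and Venkatesh, S. 2021. Distributional reinforcement learning via moment matching. *AAAI*. arXiv:2007.12354.
- Rowland, M.; Dadashi, R.; Kumar, S.; Munos, R.; Bellemare, M. G.; and Dabney, W. 2019. Statistics and samples in distributional reinforcement learning. *ICML*.
- Wang, B.; and Wang, R. 2016. Joint mixability. *Math. Oper. Res.* 41.
- Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- Wiltzer, H.; Farebrother, J.; Gretton, A.; and Rowland, M. 2024. Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328.
- Yao, Y.; Peng, L.; and Tsakiris, M. C. 2021. Unlabeled principal component analysis. *NeurIPS*. Extended version: arXiv:2101.09446.
- Zimin, A. P. 2020. On existence of measure with given marginals supported on a hyperplane. arXiv:2010.07263.

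## Appendix A. Proofs

### A.1. Proof of Proposition 1

Linear independence is witnessed by a nonzero minor, so it is an open condition.

Suppose $\zeta$ maps a nonempty open set $O\subset\mathcal C$ into a space of finite dimension $j$. Some $j$ coordinates are injective on that space, and $O$ contains a simplex of dimension $j+1$. This gives a continuous injection of the simplex into $\mathbb R^j$, which contradicts invariance of domain.

Hence, in any prescribed nonempty open sets, we can choose $p_1,\dots,p_S$ in turn with each $\zeta(p_s)$ outside the span of the earlier ones. This proves density. ∎

### A.2. Proof of Theorem 1

We first establish five lemmas. The first is used throughout.

**Lemma 1.** *Particle rank is subadditive under sums of families and under partitions of the states. It does not increase when we delete states, multiply all masses by one constant, or dilate the measures. Translating each measure increases it by at most one.*

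*Proof.* For sums, add the couplings and their subspaces. For partitions, take a product of couplings, normalized to the common mass. For translations, adjoin the vector of shifts to the subspace. The other operations act linearly on a coupling. ∎

A function has *$m$ vanishing moments* if it is orthogonal to all polynomials of degree below $m$. If such a function is supported in an interval, then so is its $m$-fold antiderivative from the left.

**Lemma 2.** *Let $p$ be a density on $[0,1]$ with $\delta:=\|p-1\|_1\le1/(8m^8)$. There is an increasing polynomial bijection $\tilde Q$ of $[0,1]$, of degree at most $m$, with the following property. If $q$ is the density of $\tilde Q(U)$, then $p-q$ has $m$ vanishing moments and $\|q-1\|_\infty\le3m^2\delta$.*

*Proof.* Let $P_1,\dots,P_{m-1}$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$. Then $\sum_j\|P_j\|_\infty^2\le m^2$, and Markov's inequality gives $\|P_j''\|_\infty\le4m^4\|P_j\|_\infty$. The vector $b_j=\int P_jp$ has Euclidean norm $|b|\le m\delta$.

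For $|a|\le2m\delta$, put $\Delta_a(u)=\int_0^u\sum_ja_jP_j$. This vanishes at $0$ and $1$, and $\|\Delta_a\|_\infty\le\|\Delta_a'\|_\infty\le2m^2\delta\le1/4$. So $u+\Delta_a(u)$ is an increasing bijection of $[0,1]$. Taylor's formula and integration by parts give
$$\int_0^1P_j(u+\Delta_a(u))\,du=-a_j+e_j(a),\qquad|e(a)|\le8m^9\delta^2\le m\delta.$$
By Brouwer's theorem, $a\mapsto e(a)-b$ has a fixed point in the ball $|a|\le2m\delta$. For this $a$, the polynomial $\tilde Q=u+\Delta_a$ matches the moments. Finally, $|q-1|\le\frac43\|\Delta_a'\|_\infty\le3m^2\delta$. ∎

**Lemma 3 (exact correction).** *Let $\kappa=(4n)^{-8n}$. If densities $p_s$ on $[0,1]$ satisfy $p_s\ge15/16$ and $\|p_s-1\|_1\le\kappa$, then $\operatorname{prk}p\le2n+1$.*

*Proof.* Apply Lemma 2 with $m=n$ to $2p_s-1$. This gives $2p_s=q_s+(1+g_s)$, where $g_s$ has $n$ vanishing moments, $g_s\ge-1/4$, and $\|g_s\|_1\le\omega:=8n^2\kappa$. The variables $\tilde Q_s(U)$ lie in the span of $U,\dots,U^n$, so $\operatorname{prk}q\le n$.

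It remains to show that $\operatorname{prk}(1+g)\le n+1$. Adding states with $g_s=0$, we index the states by $\{0,1\}^n$.

For $(x,z)\in[0,1]^{n+1}$ and $T\subset\{1,\dots,n\}$, define
$$X_T=x+\frac1n\sum_{i\in T}(z_i-x)\in[0,1],\qquad D_i=\partial_x+\sum_j\partial_{z_j}-n\,\partial_{z_i}.$$
Then $D_iX_T=1_{\{i\notin T\}}$.

Let $\rho$ be the density of the mean of $n+1$ independent uniform variables. It satisfies $\|\rho^{(j)}\|_\infty\le(n+1)(2n+2)^j$ for $j\le n$. Let $G_s$ be the $n$-fold antiderivative of $g_s$, so that $\|G_s^{(j)}\|_\infty\le\omega$ for $j<n$. Put
$$H_s=D_1\cdots D_n\Big[G_s(x)\prod_i\rho(z_i)\Big].$$
The bracket lies in $W^{n,1}(\mathbb R^{n+1})$ and is supported in the cube. Integrating by parts against a smooth function of $X_T$ shows that the image of $H_s\,dx\,dz$ under $X_T$ is $g_s$ if $T=\emptyset$, and zero otherwise.

The coefficients of each $D_i$ have absolute sum at most $2n$. Separating the term $\partial_x^n$ therefore gives
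$$\Big|H_s-g_s(x)\prod_i\rho(z_i)\Big|\le(2n)^n(8n^2)^n\omega=:M.$$
Let $\Gamma=\max_s\max(-g_s,0)$ and $\beta=\Gamma(x)\prod_i\rho(z_i)+M$. Then $\beta+H_s\ge0$ on the cube.

For each $s$, push $(\beta+H_s)\,dx\,dz$ forward by $(x,z)\mapsto(X_{\{i:\,t_i\ne s_i\}})_t$, and sum over $s$. Every vector produced is an affine function of $t$. The resulting measure is thus carried by a subspace of dimension $n+1$. Its $t$-th marginal is $b+g_t$, where $b=\sum_T(X_T)_\#\beta$ does not depend on $t$.

The term $T=\emptyset$ of $b$ is at most $1/4+M$. For $T\ne\emptyset$, condition on all variables except one $z_i$ with $i\in T$. This bounds the term by $n(\|\rho\|_\infty\|\Gamma\|_1+M)\le2nM$, since $\|\Gamma\|_1\le2^n\omega$. Hence
$$b\le\tfrac14+2^{n+1}nM=\tfrac14+16n^3(32n^3)^n\kappa\le1.$$
Finally, add the measure with density $1-b$ on the diagonal $\{(x,\dots,x)\}$, which lies in the same subspace. The marginals become $1+g_t$. ∎

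**Lemma 4 (cancellation).** *Let $\ell\ge2$ be even, let $m>\ell n$ be prime, and let $0<\delta<1/2$. Suppose each $g_s$ is a finite sum of functions with $m$ vanishing moments, supported on non-overlapping subintervals of $[\delta,1-\delta]$ of length at most $\delta/(2m^3)$. Suppose also that $\|g_s\|_\infty\le1/(8\ell\sqrt S)$. Then there are functions $h_s$ on $[0,1]$ of equal integral such that*
$$0\le h_s\le2,\qquad\|h_s-1-g_s\|_1\le2^{-\ell},\qquad\operatorname{prk}h\le m^2+1.$$

*Proof.* Let $A_s\subset\mathbb F_m^2$ be the graphs of $S$ distinct polynomials of degree below $n$. Each has $m$ points, and two of them share fewer than $n$ points. So no $A_s$ is covered by $\ell$ of the others.

Put $w=\delta/(2m)$. Let $\lambda$ be the product of Lebesgue measure for $u\in[\delta/2,1-\delta/2]$ and the uniform probability law for $v\in[-w,w]^{\mathbb F_m^2}$. Under $\lambda$, all the variables
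$$X_s=u+\sum_{i\in A_s}v_i\in[0,1]$$
have the same density $b\le1$.

Let $\rho$ be the trapezoid on $[-w,w]$ that has average value $1$, vanishes at $\pm w$, and has ramps of length $w/m$. Then $\rho\le1+1/m$ and $|\rho'|\le(1+1/m)m/w$. The $m$-fold antiderivative $G_s$ of $g_s$ satisfies $\|G_s^{(m-j)}\|_\infty\le(w/m^2)^j\|g_s\|_\infty$. Define
$$H_s=\Big(\prod_{i\in A_s}\partial_{v_i}\Big)\Big[G_s(X_s)\prod_{i\in A_s}\rho(v_i)\Big]=\sum_{J\subset A_s}G_s^{(m-|J|)}(X_s)\prod_{i\in J}\rho'(v_i)\prod_{i\in A_s\setminus J}\rho(v_i).$$
This function has three properties.

- It satisfies $|H_s|\le(1+1/m)^{2m}\|g_s\|_\infty\le1/(\ell\sqrt S)$.
- It depends only on $u$ and $(v_i)_{i\in A_s}$, and it integrates to zero in each of these $v_i$. In particular, the $X_t$-marginal of $H_s\lambda$ vanishes for $t\ne s$.
- The $X_s$-marginal of $H_s\lambda$ is $g_s$. Indeed, for every $v$, the range of $X_s$ as $u$ varies covers the support of $G_s$. After changing variables from $u$ to $X_s$, only the term $J=\emptyset$ survives integration in $v$.

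Let $H=\sum_sH_s$ and expand $\int H^\ell\,d\lambda$. If an index $s$ occurs exactly once in a term, some coordinate in $A_s$ appears in no other factor, and the term vanishes. The remaining terms use at most $\ell/2$ distinct indices, so
$$\int H^\ell\,d\lambda\le S^{\ell/2}(\ell/2)^\ell(\ell\sqrt S)^{-\ell}=2^{-\ell}.$$
Let $\bar H$ be $H$ clipped to $[-1,1]$. Then $\int|H-\bar H|\,d\lambda\le2^{-\ell}$.

Push $(1+\bar H)\lambda$ forward by $(X_s)_s$ and add the density $1-b$ on the diagonal. This measure is carried by the range of a linear map on $\mathbb R^{m^2+1}$, and its marginals $h_s$ have the stated properties. ∎

For the lower bounds we use the following family. Fix a smooth function $\Psi\ge0$, compactly supported in $(0,1)$, with $|\Psi'|\le1$, $\Psi=0$ on $[0,1/8]$ and $\Psi=1/4$ on $[1/2,5/8]$. Divide $[1/4,3/4]$ into $k$ bins of length $\tau=1/(2k)$, with left endpoints $y_j$. Let $p_0$ be a density equal to a constant $b\ge\eta$ on $[1/4,3/4]$. For $\sigma\in\{\pm1\}^{S\times k}$, put
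$$p_s^\sigma(x)=p_0(x)+\eta\sum_{j=1}^k\sigma_{sj}\Psi'\big((x-y_j)/\tau\big).\tag{1}$$

**Lemma 5 (counting).** *Suppose that for every $\sigma$, some head of width $d\ge1$ with $N\le\infty$ particles has error at most $\eta\tau/100$ for $p^\sigma$. Put $N_0=\lceil1024\,bk/\eta^2\rceil$ and $N'=\min(N,N_0)$. Then*
$$\big(d(S+N')+1\big)\log(100kN')\ge Sk/8.$$

*Proof.* For $a\in[0,1/8]$, let $J_j=(y_j+a\tau,\ y_j+a\tau+\tau/2]$. Its mass under $p_s^\sigma$ is $b\tau/2+\sigma_{sj}\eta\tau/4$. We estimate $\sigma_{sj}$ by testing whether the mass that a head gives to $J_j$ exceeds $b\tau/2$.

Fix $\sigma$ and its head, whose error is $\varepsilon\le\eta\tau/100$. Average the squared errors $(\hat F_s-F_s)^2$ at the endpoints of the $J_j$ over $a$. This gives one $a$ for which
$$\sum_{s,j}\big(\hat\mu_s(J_j)-p_s^\sigma(J_j)\big)^2\le8S\varepsilon^2/\tau.$$
So at most $Sk/8$ pairs $(s,j)$ have a mass error above $\eta\tau/8$. For each other pair, the test is correct with margin $\eta\tau/8$, and $\hat\mu_s(J_j)\le b\tau$.

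If $N>N_0$, replace the weights by $N_0$ independent draws from their distribution. By Chebyshev's inequality, each of these other tests now fails with probability at most $64b/(N_0\eta^2\tau)\le1/8$. In all cases, some head with $N'$ particles gives an estimate within Hamming distance $Sk/4$ of $\sigma$.

This estimate is determined by the signs of $M=2kSN'$ polynomials of degree at most two, namely the differences between $\langle w_i,\phi_s\rangle$ and the endpoints of $J_j$. They involve $v=d(S+N')+1$ real variables $(w,\phi,a)$.

Warren's theorem, in the form given by Alon (1995), states that $M\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(8eDM/v)^v$ sign patterns in $\{-,0,+\}^M$. For $M<v$ there are at most $3^v$. Hence at most $(100kN')^v$ estimates are possible.

By Hoeffding's inequality, a Hamming ball of radius $Sk/4$ contains at most a fraction $e^{-Sk/8}$ of all sign matrices. The balls around the estimates cover every $\sigma$, which proves the claim. ∎

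#### Proof of Theorem 1.1

Let $\ell=20n^2$, and choose a prime $m\in(\ell n,2\ell n]$. We first show that
$$\eta\le10^{-5}m^{-8}S^{-1/2}\quad\Longrightarrow\quad\operatorname{prk}p\le Cn^{14}.\tag{2}$$

*Step 1: match moments locally.* Put $\tilde p_s=2p_s-1$. Its quantile function $Q_s$ has slope in $[1/2,2]$. For $j=2,\dots,\ell$, cut $[2^{-j},2^{1-j}]$ and its mirror image about $1/2$ into $8m^3$ equal cells each. We call these the cells of level $j$.

Let $\delta_j=2^{-j-1}$. The image $I$ of a level-$j$ cell under $Q_s$ lies in $[\delta_j,1-\delta_j]$ and has length at most $\delta_j/(2m^3)$. The conditional density of $\tilde p_s$ on $I$, rescaled to $[0,1]$, is uniformly within $5\eta$ of $1$. Apply Lemma 2 to it and undo the rescaling. This gives a function $q_s$ on $I$ such that $\tilde p_s-q_s$ has $m$ vanishing moments on $I$ and is bounded by $24m^2\eta$.

Set $q_s=0$ outside these intervals. Each cell contributes a family of equal masses and rank at most $m+1$. Therefore $\operatorname{prk}q\le16\ell m^3(m+1)$, and
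$$2p_s=1+q_s+e_s+\sum_{j=2}^\ell g_{s,j}.$$
Here $g_{s,j}$ collects the differences at level $j$. The function $e_s\ge0$ is the part of $\tilde p_s$ in the two uncovered tails, and has mass $2^{1-\ell}$.

*Step 2: realize the oscillating parts.* Let $\theta=1/(64\ell)$. For each $j$, the functions $g_{s,j}/\theta$ satisfy the hypotheses of Lemma 4. Let $h_{s,j}$ be the functions it provides.

*Step 3: correct the remainder.* The functions
$$f_s=2p_s-q_s-\theta\sum_jh_{s,j}=1+e_s+\sum_j(g_{s,j}-\theta h_{s,j})$$
have a common integral $a$. They satisfy $f_s\ge1-24m^2\eta-2\theta\ell\ge15/16$.

With $a_0=1-(\ell-1)\theta\in[63/64,127/128]$, Lemma 4 gives $\|f_s-a_0\|_1\le3\cdot2^{-\ell}$. Thus $a\in[3/4,1]$ and $\|f_s/a-1\|_1\le2^{3-\ell}\le\kappa$. Lemma 3 applies to $f_s/a$, and we obtain
$$\operatorname{prk}p\le16\ell m^3(m+1)+\ell(m^2+1)+2n+1\le Cn^{14}.$$
This proves (2).

For general $\eta$, split the states into groups of size at most $\max(1,\lfloor c\,n^{-48}\eta^{-2}\rfloor)$. Each group is either a singleton or satisfies the hypothesis of (2) with its own size in place of $S$. At most $1+Cn^{48}S\eta^2$ groups are needed, so Lemma 1 gives the upper bound.

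The lower bound is trivial if $S\eta^2<1$. Otherwise, apply Lemma 5 with $p_0=1$, $N=\infty$ and $k=\lceil S\eta^2\rceil$. Then $N'\le CS$, so $d\ge ck/\log S$. ∎

#### Proof of Theorem 1.2

The upper bound follows from Lemma 3.

For the lower bound, let $d=\lfloor\frac12\log_2S\rfloor$. We may assume $d\ge1$. If $\operatorname{prk}p\le d$, then $p_s=\mathrm{law}\langle W,\phi_s\rangle$ for a bounded random vector $W\in\mathbb R^d$.

The $S(d+1)$ moments of the $p_s$ of orders $1,\dots,d+1$ are fixed polynomials in the $Sd$ feature coordinates and the mixed moments of $W$ of those orders. There are $\binom{2d+1}{d}-1<4^d\le S$ such mixed moments. We thus have more polynomials than variables, so they satisfy a nonzero polynomial relation.

The moment map is continuous and open on families of continuous positive densities. Hence this relation fails on a dense open set, and there $\operatorname{prk}p\ge d+1$. ∎

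### A.3. Proof of Theorem 2

We need a standard spline estimate.

**Lemma 6.** *For $k\ge k_0(r,L)$ there is a function space of dimension $k\lceil r\rceil$ with the following property. For each $p\in\mathcal D_r^+$, it contains an increasing bijection $\tilde Q$ of $[0,1]$ such that $\|\tilde Q-Q\|_\infty\le Ck^{-r-1}$ and the density $q$ of $\tilde Q(U)$ satisfies $\|q-p\|_\infty\le Ck^{-r}$.*

*Proof.* The function $Q'=1/(p\circ Q)$ is at least $1/L$ and has bounded $C^r$ norm. On each of $k$ equal intervals, let $\tilde Q'$ be its $L^2$ projection onto polynomials of degree below $\lceil r\rceil$. Set $\tilde Q(0)=0$.

Then $\|\tilde Q'-Q'\|_\infty\le Ck^{-r}$, and $\tilde Q=Q$ at the knots. This gives the first bound, and monotonicity for large $k$. At $x=\tilde Q(u)$,
$$|q(x)-p(x)|\le|1/\tilde Q'(u)-1/Q'(u)|+|p(Q(u))-p(\tilde Q(u))|\le Ck^{-r}.\qquad∎$$

#### Proof of Theorem 2.1

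Let $\theta=1/(2L)$ and $k=\max(k_0,\lceil d_*\rceil)$, with $k_0$ a large constant. Apply Lemma 6, with $2L$ in place of $L$, to $(p_s-\theta)/(1-\theta)$. This gives
$$p_s=(1-\theta)q_s+\theta f_s,\qquad\operatorname{prk}q\le k\lceil r\rceil,\qquad\|f_s-1\|_\infty\le Ck^{-r},\tag{3}$$
where each $f_s$ is a density. Since $Sk^{-2r}\le k$, Theorem 1.1 gives $\operatorname{prk}f\le Ck\log^{62}S$. This proves the upper bound.

For the lower bound, use (1) with $p_0=1$, $k=\lfloor d_*\rfloor$ and $\eta=ck^{-r}$. These densities belong to $\mathcal D_r^+$, and $N_0\le Ck^{2r+1}\le CS$. Lemma 5 gives $d\ge ck/\log S$. ∎

#### Proof of Theorem 2.2

**Lower bound.** Take $k=\lfloor S^{1/(r+1)}\rfloor$ and $\eta=ck^{-r}$. Let $\chi\ge0$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. Let $\chi_1$ be a smooth density compactly supported in $(0,1/4)$.

Use (1) with $p_0=\eta\chi+(1-\eta\int\chi)\chi_1$. The densities belong to $\mathcal D_r$. Now $b=\eta$, so $N_0\le Ck^{r+1}\le CS$. Lemma 5 gives $d\ge ck/\log S$.

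**Upper bound.** We may assume that $S$ is large. Put $k=\lceil S^{1/(r+1)}\rceil$.

Each $p_s$ attains a value at least $1$, so it is at least $1/2$ on an interval of some fixed length $\delta=\delta(r,L)\le1/2$. At the cost of one feature, translate these intervals to $I=[0,\delta]$. All supports then lie in $[-1,1]$. Put $p_s^-=p_s-\frac14 1_I\ge0$.

*Step 1: represent all but a small mass.* Cut the domain of $p_s^-$ into at most $k+2$ intervals of length at most $1/k$, on each of which it is $C^r$. On each interval, Taylor's theorem gives a polynomial $P$ of degree at most $m=\lceil r\rceil-1$ with $p_s^--Ck^{-r}\le P\le p_s^-$. Replace $p_s^-$ by $P$ where $P\ge k^{-r}$, and by zero elsewhere. This loses mass at most $Ck^{-r}$.

Each $P$ has a bounded number of monotone pieces, and its retained values lie in $[k^{-r},L]$. So its retained set splits into $O(\log k)$ intervals on which $\max P/\min P\le1+c_m$, for any fixed $c_m>0$. Choose $c_m$ small. By equivalence of norms on polynomials, all degree-$m$ Bernstein coefficients of $P$ on such an interval are positive.

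The retained measure is therefore a sum of at most $J=\lceil Ck\log k\rceil$ pieces. Each piece is a multiple of the law of an affine function of one of $m+1$ fixed Beta variables $Y_0,\dots,Y_m$.

Round the mass of each piece down to a multiple of $1/\lceil Jk^r\rceil$. Reduce the masses further so that every state retains the same number $K$ of these units, namely the least number retained by any state. Call the result $q_s$. The measures $\nu_s=p_s^--q_s$ are nonnegative and have a common mass $\eta\le Ck^{-r}$.

Next, split $K$ into blocks by repeatedly removing $\lceil K'/J\rceil$ units from the remaining number $K'$. There are at most $1+J\log K$ blocks, and their sizes do not depend on $s$. Each state can fill its pieces exactly with these blocks. It gives each block in turn to the piece with the most unfilled units, which has at least $\lceil K'/J\rceil$ of them.

Within one block, every state uses a variable in the span of $1,Y_0,\dots,Y_m$. Hence
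$$\operatorname{prk}q\le(m+2)(1+J\log K)\le Ck\log^2k.$$

*Step 2: represent the small mass.* Split the states into groups of size exactly $B=\lfloor ck^r\rfloor$. If necessary, duplicate some states, which at most doubles $S$.

In each group choose unit vectors $e_s\in\mathbb R^D$, with $D\le C\log S$, such that $|\langle e_s,e_t\rangle|\le\delta/8$ for $s\ne t$. Normalized random sign vectors have this property with positive probability. Fix a smooth density $\rho$ supported in $[\delta/4,3\delta/4]$. For each $s$ in the group, push $\nu_s(dx)\rho(y)\,dy$ forward by
$$(x,y)\longmapsto\big(y+\langle e_s,e_t\rangle(x-y)\big)_{t\text{ in the group}}.$$
The $s$-th marginal is $\nu_s$. Every other marginal is a mixture of translates of a slightly dilated copy of $\rho$. It is supported in $I$ and has $C^r$ norm at most $C\eta$.

Summing over $s$ gives a measure of mass $B\eta$ on a subspace of dimension at most $D+1$. Its marginals are $\nu_t+l_t$, where $l_t$ is supported in $I$ and $\|l_t\|_{C^r}\le CB\eta\le1/8$, provided the constant in $B$ is small. Combining the groups gives
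$$\operatorname{prk}(\nu+l)\le(2S/B)(D+1)\le Ck\log S.$$

*Step 3: absorb the error.* We have
$$p_t=q_t+(\nu_t+l_t)+\big(\tfrac141_I-l_t\big).$$
The last terms have equal masses. After a common dilation and normalization, they belong to $\mathcal D_r^+$ with a larger constant $L$. By Theorem 2.1, their rank is at most $Cd_*\log^{62}S\le Ck$. Adding the three ranks completes the proof. ∎

### A.4. Proof of Theorem 3

We first record two lemmas.

**Lemma 7.** *Every distribution with at most $N$ atoms is at distance at least $c/N$ from the uniform law.*

*Proof.* Its distribution function is constant on each of at most $N+1$ intervals that partition $[0,1]$. An interval of length $l$ contributes at least $l^3/12$ to the integrated squared error. By convexity, the total is at least $1/(12(N+1)^2)$. ∎

**Lemma 8.** *For any probability measure on $\mathbb R^B$ and any $N\ge1$, there are $N$ points in its support, with repetitions allowed, whose coordinate distribution functions are uniformly within $C\sqrt B\log^2(2BN)/N$ of its marginal distribution functions.*

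*Proof.* We use a theorem of Banaszczyk (1998). If each point of a finite set belongs to at most $t$ of $M\ge2$ given subsets, then some $\pm1$ colouring has absolute sum at most $C\sqrt{t\log M}$ on each subset.

Given $K$ points, sort them by each coordinate and apply this theorem to the dyadic blocks of the $B$ orderings. Here $t\le CB\log(2K)$ and $M\le4BK$. Each initial segment is a union of $O(\log 2K)$ blocks, so its colour sum is at most $C\sqrt B\log^2(2BK)$ in absolute value.

If $K$ is even, recolouring at most that many points balances the two colours. Keeping one colour then changes each distribution function by at most $C\sqrt B\log^2(2BK)/K$.

By the Glivenko–Cantelli theorem, we can start from $2^jN$ points with error at most $1/N$, for some $j$. Halve $j$ times and sum the errors. ∎

#### Proof of Theorem 3.1

For the upper bound, use Lemma 6 with $k=\lfloor d/\lceil r\rceil\rfloor$ and take the particles $\tilde Q_s((2i-1)/(2N))$. They form an ordered head of width at most $d$ and error at most $C(k^{-r-1}+1/N)$. If $k<k_0$, the zero head suffices.

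The lower bound $c/N$ is Lemma 7. For the other term, choose a power of two $k$ with $2(d+1)\le k<4(d+1)\le S$. Use (1) with $p_0=1$ and $\eta=ck^{-r}\le1/2$, and let the first $k$ rows of $\sigma$ form a Hadamard matrix.

Consider an ordered head with error $\varepsilon$. Its quantile functions $\hat Q_s(u)=\langle w_{\lceil Nu\rceil},\phi_s\rangle$ span a space of dimension at most $d$. We may assume $\hat Q_s([1/4,3/4])\subset[0,1]$. Otherwise $\hat F_s\ge1/4$ on $[0,1/4]$ or $\hat F_s\le3/4$ on $[3/4,1]$, and $\varepsilon$ is at least a constant.

By Fubini's theorem and the bound $p_s\ge1/2$,
$$\varepsilon^2\ge2\int(\hat F_s-F_s)^2=4\int_0^1\Big|\int_{Q_s(u)}^{\hat Q_s(u)}(F_s(x)-u)\,dx\Big|\,du\ge\int_{1/4}^{3/4}(\hat Q_s-Q_s)^2.$$
Since $F_s$ fixes the endpoints of every bin,
$$\int_{\text{bin }j}(Q_s(u)-u)\,du=-\int_{\text{bin }j}(F_s(x)-x)\,dx=-\sigma_{sj}\,\eta\tau^2\int\Psi.$$
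The $k\times k$ matrix $\tau^{-1/2}\int_{\text{bin }j}\hat Q_s$ has rank at most $d$. So the Hadamard matrix multiplied by $\eta\tau^{3/2}\int\Psi$ is within Frobenius distance $\varepsilon\sqrt k$ of a matrix of rank at most $d+1$.

All singular values of the Hadamard matrix equal $\sqrt k$. The Eckart–Young theorem therefore gives $\varepsilon^2k\ge c\,\eta^2\tau^3k(k-d-1)$. Hence $\varepsilon\ge c\,\eta/k\ge c\,d^{-r-1}$. ∎

#### Proof of Theorem 3.2

Use (1) with $p_0=1$, $k=\lceil Ad\log(2d)\rceil$ and $\eta=ck^{-r}$, where $A$ is a large constant. Then $N'\le N_0\le Ck^{2r+1}$. If $N\le S$ or $k\le d_*$, we also have $N'\le CS$.

Suppose every family $p^\sigma$ could be approximated within $\eta\tau/100$. Lemma 5 would give $d\ge ck/\log(2k)$, with $c$ independent of $A$. This is false for large $A$. Thus $E_{\rm unr}(d,N)\ge ck^{-r-1}$, and Lemma 7 supplies the term $c/N$. ∎

#### Proof of Theorem 3.3

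Use the decomposition (3). Split the states into at most $k$ groups of size at most $B=\lceil S/k\rceil$. Since $Bk^{-2r}\le2$, Theorem 1.1 gives each group a coupling of its $f_s$ on a subspace of dimension at most $C\log^{62}S$.

Let $N_1=\lfloor\theta N\rfloor$. If $N_1\ge1$, apply Lemma 8 to each of these couplings to obtain $N_1$ points, and concatenate the $i$-th points of all groups. For the remaining $N-N_1$ particles, use the midpoint quantiles of the $q_s$.

The resulting $N$ vectors lie in $[0,1]^S$ and span a space of dimension at most $Ck\log^{62}S$. They therefore define a head of that width. Each distribution function has uniform error at most $C\sqrt B\log^2(SN)/N$, and the same bound holds for $\mathrm{MMD}_\infty$ up to a constant. Finally,
$$\sqrt B\le2S^{r/(2r+1)}=2S\,d_*^{-r-1}.\qquad∎$$
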